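# Effective Receptive Fields of Random Linear Single-Channel CNNs Drift on the Scale $\sqrt{n\log n}$

Claude

*Autonomous unpublished manuscript*

## Abstract

The effective receptive field (ERF) of an $n$-layer convolutional network is usually described as a Gaussian of size $O(\sqrt n)$. Luo, Li, Urtasun and Zemel derived this for a repeated nonnegative kernel and, when the weights are random and signed, for the variance over all draws. We prove a limit theorem for an individual draw. Our networks are linear, with one channel, stride one and odd kernel size at least three, in any spatial dimension. The kernels are independent and share a smooth, rapidly decaying, reflection-invariant density that is positive at the origin, as in Gaussian initialization. The normalized squared gradient then has root-mean-square width of order $\sqrt n$, but its center drifts on the larger scale $\sqrt{n\log n}$ and converges in law to a mixture of Gaussians. We identify the constants for both scales. In particular, a centered window of radius $O(\sqrt n)$ contains a vanishing fraction of the field.

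## 1 Introduction

An output unit of a deep convolutional network depends on many input pixels, but much more strongly on some than on others. The pixels that matter form its *effective receptive field* (ERF). For dense prediction, both the size and the location of this region are important, since they determine which part of the image informs the prediction at a given pixel.

Luo, Li, Urtasun and Zemel [1] measured the impact of a pixel by the gradient of the output. For a linear single-channel network with $n$ layers, they showed that the impact is asymptotically Gaussian with size $O(\sqrt n)$. They pointed out two restrictions: the weights must be nonnegative, and all layers must use the same kernel. For random initialization, where neither holds, they studied the variance of the gradient over the weights.

The variance need not describe a typical network. Each draw contributes in proportion to its total squared gradient, and rare draws dominate this quantity. Later limit theorems for signed kernels [2, 3, 4] describe individual networks, but they still repeat one kernel in every layer.

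In this paper we treat individual linear single-channel networks whose kernels are signed and drawn independently in each layer. Under a smoothness and symmetry assumption that covers Gaussian initialization, we find two scales. The normalized squared gradient is a packet of root-mean-square width of order $\sqrt n$, located at distance of order $\sqrt{n\log n}$ from the output pixel. For example, with i.i.d. centered Gaussian weights and one-dimensional kernels of length three, the variance analysis gives a centered profile with variance $2n/3$. An individual network has a center that is asymptotically $\mathcal N(0,\frac16 n\log n)$, and its expected variance about that center is asymptotic to $n/2$.

The argument rests on one symmetry: reflecting a single kernel leaves the modulus of the network's frequency response unchanged. This gives an exact formula for the expected squared width. It also attaches independent signs to the displacements caused by the layers, even at the frequency that the network itself selects.

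Section 2 states and proves the result. Section 3 evaluates the constants for Gaussian weights, and Section 4 gives a way to remove the drift. Earlier work is discussed in Section 5.

## 2 Properties of the ERF of an Individual Network

Fix a dimension $d\ge1$ and an odd kernel size $k\ge3$, and let $\Lambda=\{-\frac{k-1}2,\dots,\frac{k-1}2\}^d$. Pixels are indexed by $\mathbb Z^d$, and layer $p$ computes $x^p(t)=\sum_{a\in\Lambda}w^p_a\,x^{p-1}(t+a)$. The impact of input pixel $t$ on the central output is
$$o_n(t)=\frac{\partial x^n(0)}{\partial x^0(t)}=(w^1*\cdots*w^n)(t).$$
Since $o_n$ has both signs, we represent the ERF by the probability distribution
$$\mu_n(t)=o_n(t)^2/Z_n,\qquad Z_n=\sum_t o_n(t)^2 .$$
Its mean $m_n$ is the *center*, and its covariance matrix $S_n$ measures the squared *width*. For centered weights, the variance studied in [1] is $\mathbb E[Z_n\mu_n(t)]$.

Write $\check w_a=w_{-a}$ for the reflected kernel.

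**Assumption (A).** The kernels $w^1,w^2,\dots$ are independent with a common density $q$ on $\mathbb R^\Lambda$. The function $q$ is a Schwartz function, $q(0)>0$, and $q(\check w)=q(w)$.

The entries of a kernel may be correlated and may have nonzero means. Only the law is symmetric, not the kernel drawn from it.

Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, with uniform probability measure $d\omega$. For a kernel $w$ with Euclidean norm $|w|$, put
$$W_w(\omega)=\sum_a w_ae^{ia\cdot\omega},\qquad V_w(\omega)=\sum_a a\,w_ae^{ia\cdot\omega},\qquad \tau_w=\operatorname{Re}\frac{V_w}{W_w},\qquad r_w=\frac{|W_w|}{|w|}.$$
We set $\tau_w=0$ where $W_w=0$. The vector $\tau_w$ is the group delay of the kernel. A subscript $p$ refers to $w^p$, and no subscript refers to a kernel with density $q$. The network has frequency response $F_n=\prod_{p\le n}W_p$ and normalized spectrum
$$\nu_n(d\omega)=|F_n(\omega)|^2\,d\omega/Z_n .$$
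Given the kernels, let $\theta_n,\theta_n'$ be independent samples from $\nu_n$. Let $D(\omega,\omega')$ be the distance from $\omega'$ to the pair $\{\omega,-\omega\}$.

The limits are expressed through a single layer. Let $\Omega$ be the set of maximizers of the growth rate $\lambda(\omega)=\mathbb E\log|W(\omega)|$. Let $G$ be the centered Gaussian process on $\mathbb T^d$ with the same covariance as $\log|W(\omega)|$. For $\omega\notin\{0,\pi\}^d$, the variable $W(\omega)$ has a continuous density $f_\omega$ on $\mathbb C$. For such $\omega$ we define real symmetric $d\times d$ matrices by
$$\xi^\top\Sigma(\omega)\xi=\frac\pi2f_\omega(0)\,\mathbb E\big[|\xi\cdot V(\omega)|^2\,\big|\,W(\omega)=0\big],\qquad B(\omega)=\frac12\nabla_\eta^2\,\mathbb E\log|W(\omega-i\eta)|\Big|_{\eta=0}.$$

**Theorem 1.** *Assume (A). The process $G$ has a continuous version, whose maximum over $\Omega$ is almost surely attained at a single pair $\pm\omega_*$. The matrices $\Sigma$ and $B$ are defined, even, continuous and positive definite on $\Omega$. Put $\bar B=\mathbb EB(\omega_*)$ and $X=\Sigma(\omega_*)^{1/2}g$, where $g\sim\mathcal N(0,I_d)$ is independent of $G$. As $n\to\infty$:*

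*(a) The center satisfies $m_n/\sqrt{n\log n}\Rightarrow X$.*

*(b) The width satisfies $\mathbb ES_n/n\to\bar B$. Moreover, for every $y\in\mathbb R^d$,*
$$\mathbb E\log\sum_t\mu_n(t)\,e^{y\cdot(t-m_n)/\sqrt n}\longrightarrow\tfrac12\,y^\top\bar By .$$

*(c) The spectrum satisfies $\nu_n\Rightarrow\nu_*:=\frac12(\delta_{\omega_*}+\delta_{-\omega_*})$, and $D(\theta_n,\theta_n')=O_P\big(\sqrt{(\log n)/n}\big)$.*

Here $\Rightarrow$ denotes convergence in law, and $O_P,o_P$ denote orders in probability.

**Corollary 2.** *Assume (A).*

*(a) Fix $0<\alpha<1$, and let $R_n$ be the radius of the smallest ball about $0$ with $\mu_n$-mass at least $\alpha$. Then $R_n/\sqrt{n\log n}\Rightarrow|X|$. In particular, $\mu_n\{|t|\le K\sqrt n\}\to0$ in probability for every fixed $K$.*

*(b) If $t_n$ has law $\mathbb E\mu_n$, then $t_n/\sqrt{n\log n}\Rightarrow X$.*

*(c) If $N_n=o((n/\log n)^{d/2})$, the largest $\mu_n$-mass of any set of $N_n$ pixels tends to $0$ in probability.*

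Below, $c$ and $C$ are positive constants independent of $n$ and of the frequencies.

### 2.1 The simplest case: one layer

The real part of $W_w(\omega)$ is the inner product of $w$ with a vector whose central entry is $1$. Hence the cone $\{w:r_w(\omega)\le s\}$ has solid angle $O(s)$, uniformly in $\omega$. Since $q$ is bounded by an integrable radial function,
$$\mathbb P(r(\omega)\le s)\le Cs. \tag{1}$$

For $\eta\in\mathbb R^d$, define the tilted kernel $(M_\eta w)_a=e^{\eta\cdot a}w_a$. As $\det M_\eta=1$, it has density $q_\eta(w)=q(M_{-\eta}w)$. The bound (1) holds uniformly for these densities when $|\eta|\le1$. For a probability measure $\nu$ on $\mathbb T^d$, put
$$A_\nu(w)=\int|W_w|^2d\nu,\qquad \psi_\nu(\eta)=\mathbb E\log A_\nu(M_\eta w)=\int\log A_\nu(w)\,q_\eta(w)\,dw .$$

**Lemma 3.** *The function $\psi_\nu$ is smooth and even. It and each of its derivatives are bounded uniformly in $\nu$ and $|\eta|\le1$, and are continuous in $\nu$ for the weak topology.*

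*Proof.* Evenness follows from $A_\nu(\check w)=A_\nu(w)$, the identity $(M_\eta w)^\vee=M_{-\eta}\check w$, and the symmetry of $q$. The Jensen and Cauchy–Schwarz inequalities give
$$2\int\log r_w\,d\nu\le\log\frac{A_\nu(w)}{|w|^2}\le\log|\Lambda| .$$
By the solid-angle bound, $\log A_\nu$ is therefore bounded in $L^2((1+|w|)^{-\kappa}dw)$, uniformly in $\nu$, for any fixed $\kappa>|\Lambda|$. Every $\eta$-derivative of $q_\eta$ is $O((1+|w|)^{-\kappa})$, locally uniformly in $\eta$. This gives smoothness and the bounds. If $\nu_j\to\nu$ weakly, then $\log A_{\nu_j}\to\log A_\nu$ almost everywhere, and the $L^2$ bound lets us pass to the limit in the integrals. ∎

In particular, $\lambda(\omega)=\frac12\psi_{\delta_\omega}(0)$ and $B(\omega)=\frac14\nabla^2\psi_{\delta_\omega}(0)$ are continuous and even in $\omega$.

**Lemma 4.** *The set $\Omega$ is disjoint from $\{0,\pi\}^d$.*

*Proof.* Let $\omega_0\in\{0,\pi\}^d$, and write $W(\omega_0+he_1)=\langle c_h,w\rangle+i\langle s_h,w\rangle$. The entries of $c_h$ and $s_h$ are $e^{ia\cdot\omega_0}\cos ha_1$ and $e^{ia\cdot\omega_0}\sin ha_1$. These real vectors are orthogonal, with $|c_h|\asymp1$ and $|s_h|\asymp|h|$ for small $h$. We have
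$$\lambda(\omega_0+he_1)=\mathbb E\log|\langle c_h,w\rangle|+\frac12\,\mathbb E\log\Big(1+\frac{\langle s_h,w\rangle^2}{\langle c_h,w\rangle^2}\Big).$$
The first term is even in $h$. It is also smooth, as one sees by using $\langle c_h,w\rangle$ in place of $w_0$ as an integration variable. So it equals $\lambda(\omega_0)+O(h^2)$.

The wedge $|\langle s_h,w\rangle|\ge|\langle c_h,w\rangle|$ has angle of order $|h|$, and $q$ is bounded below near $0$. So the second term is at least $c|h|$, and $\omega_0$ is not a maximizer. ∎

Fix a compact neighborhood $U$ of $\Omega$ that avoids $\{0,\pi\}^d$. For $\omega\in U$, the map $w\mapsto W_w(\omega)$ is onto $\mathbb C$. Let $H_\omega$ be its null space, and write
$$w=u+L_\omega z,\qquad u\in H_\omega,\quad L_\omega z\perp H_\omega,\quad z=W_w(\omega).$$
The real-linear map $L_\omega$ is uniformly bounded, and $dw=J_\omega\,dz\,du$ with $J_\omega\asymp1$. The cone in (1) now has solid angle $O(s^2)$, so
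$$\mathbb P(r(\omega)\le s)\le Cs^2\qquad(\omega\in U). \tag{2}$$
In these coordinates the definition of $\Sigma$ reads
$$\xi^\top\Sigma(\omega)\xi=\frac\pi2J_\omega\int_{H_\omega}|\xi\cdot V_u(\omega)|^2q(u)\,du, \tag{3}$$
which is continuous and even in $\omega$.

**Lemma 5.** *Uniformly over $\omega\in U$, $\omega'\in\mathbb T^d$ and unit vectors $\xi\in\mathbb R^d$, with $D=D(\omega,\omega')$:*

*(i) On $H_\omega$, the map $u\mapsto\xi\cdot V_u(\omega)$ has norm at least $c$, and $u\mapsto W_u(\omega')$ has norm at least $cD$.*

*(ii) For $T\ge1$, we have $\mathbb P(|\xi\cdot\tau(\omega)|>T)=\xi^\top\Sigma(\omega)\xi\;T^{-2}+O(T^{-3})$.*

*(iii) For $T\ge C/D$, we have $\mathbb P(|\tau(\omega)-\tau(\omega')|>T)\ge cT^{-2}$.*

*Proof.* (i) Choose $j$ with $|\sin\omega_j|\ge c$. Consider the trigonometric polynomials
$$Q_j(\phi)=\cos\phi_j-\cos\omega_j,\qquad Q_l(\phi)=e^{i\phi_l}-\alpha_l-\beta_le^{i\phi_j}\quad(l\ne j),$$
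where the bounded real numbers $\alpha_l,\beta_l$ are chosen so that $Q_l(\omega)=0$. Each polynomial equals $W_u$ for a bounded $u\in H_\omega$, and each also vanishes at $-\omega$.

At $\omega$ we have $|\partial_\xi Q_j|\ge c|\xi_j|$ and $|\partial_\xi Q_l|\ge|\xi_l|-C|\xi_j|$. Since $V_u=-i\nabla W_u$, the first claim follows. Next suppose that all the polynomials have modulus at most $\epsilon$ at $\omega'$. Then $Q_j$ gives $\omega'_j=\pm\omega_j+O(\epsilon)$, and each $Q_l$ gives $\omega_l'=\pm\omega_l+O(\epsilon)$ with the same sign. Thus $D\le C\epsilon$, which is the second claim.

(ii) With $v=\xi\cdot V_u(\omega)$, we have $\xi\cdot\tau_w(\omega)=\operatorname{Re}(v/z)+O(1)$. The set $\{z:|\operatorname{Re}(v/z)|>T\}$ consists of two discs of diameter $|v|/T$ touching at $0$, so its area is $\pi|v|^2/(2T^2)$. On this set $|z|\le C|u|/T$. By orthogonality, for every $\kappa$,
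$$|q(u+L_\omega z)-q(u)|\le C_\kappa|z|(1+|u|)^{-\kappa}.$$
Integrating over $z$ and then $u$, and using (3), proves the formula for $\operatorname{Re}(v/z)$. Replacing $T$ by $T\pm O(1)$ changes it by $O(T^{-3})$ for large $T$. For bounded $T$ there is nothing to prove.

(iii) Choose $\epsilon_0$ so that $q\ge c$ on $|w|\le2\epsilon_0$. For a small constant $c'$, at least half of the ball $\{u\in H_\omega:|u|\le\epsilon_0\}$ satisfies both
$$|e_1\cdot V_u(\omega)|\ge c',\qquad|W_u(\omega')|\ge c'D.$$
Indeed, by (i), each condition fails only inside a slab of width $O(c')$.

For such $u$, take $z$ with $|\operatorname{Re}(e_1\cdot V_u(\omega)/z)|>3T$. These $z$ fill an area of at least $cT^{-2}$ and satisfy $|z|\le C/T$. If $TD$ exceeds a large constant, then $|w|\le2\epsilon_0$ and $|\tau_w(\omega)|>2T$. Also $|W_w(\omega')|\ge c'D/2$, which gives $|\tau_w(\omega')|\le C/D\le T$. Integrating over these $u$ and $z$ proves (iii). ∎

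By (3), Lemma 5(i) and $q(0)>0$, the matrix $\Sigma$ is positive definite on $U$.

To treat $B$, fix $\omega\in U$ and $\xi$, and set $\chi_\epsilon(\zeta)=\frac12\mathbb E\log(|W(\omega+\zeta\xi)|^2+\epsilon^2)$ for small $\zeta\in\mathbb C$. The density of $W(\omega+\zeta\xi)$ is smooth in $\zeta$, with bounded and rapidly decaying derivatives. Hence $\chi_\epsilon\to\chi_0$ in $C^2$ near $0$. Since $W$ is holomorphic,
$$\Delta\chi_\epsilon(0)=\mathbb E\,\frac{2\epsilon^2|\xi\cdot V(\omega)|^2}{(|W(\omega)|^2+\epsilon^2)^2}\longrightarrow4\,\xi^\top\Sigma(\omega)\xi\qquad(\epsilon\to0).$$
Here we used that $2\epsilon^2/(|z|^2+\epsilon^2)^2$ has integral $2\pi$ and concentrates at $0$. On the other hand, $\Delta\chi_0(0)=\xi^\top(\nabla^2\lambda+2B)\xi$ by definition. Therefore
$$B=2\Sigma-\tfrac12\nabla^2\lambda\quad\text{on }U. \tag{4}$$
On $\Omega$ the Hessian of $\lambda$ is negative semidefinite, so $B$ is positive definite there.

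### 2.2 The dominant frequency

We now show that the spectrum concentrates at one pair of frequencies. We allow small tilts, which are needed for Theorem 1(b).

**Proposition 6.** *The process $G$ has a continuous version, with an almost surely unique maximizing pair $\pm\omega_*$ on $\Omega$. If the $n$ kernels are independent with densities $q_{\eta_{n,p}}$, where the tilts are deterministic and $\max_p|\eta_{n,p}|=O(n^{-1/2})$, then $\nu_n\Rightarrow\nu_*$.*

*Proof.* Put $\epsilon=n^{-2/3}$ and
$$\ell_p(\omega)=\log|w^p|+\log\max(r_p(\omega),\epsilon),\qquad G_n=n^{-1/2}\sum_p(\ell_p-\mathbb E\ell_p).$$
The difference $\ell_p-\log|W_p|$ is nonnegative, and by (1) its first two moments are $O(\epsilon)$. By Lemma 3, $\mathbb E\log|W_p|=\lambda+O(1/n)$ uniformly. Thus
$$\log|F_n(\omega)|\le n\lambda(\omega)+\sqrt n\,G_n(\omega)+Cn^{1/3}\quad\text{for all }\omega, \tag{5}$$
and at each fixed $\omega$ the two sides differ by $O_P(n^{1/3})$.

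By Lyapunov's central limit theorem, the finite-dimensional laws of $G_n$ converge to those of $G$. For tightness, let $Y_p=\ell_p(\omega)-\ell_p(\omega')$ and $h=|\omega-\omega'|$. The functions $r_p$ are $C$-Lipschitz, so
$$|Y_p|\le\log\Big(1+\frac{Ch}{\max\{\epsilon,\min(r_p(\omega),r_p(\omega'))\}}\Big).$$
Using $\log(1+x)\le4x^{1/4}$ and (1), we get $\mathbb EY_p^2\le Ch^{1/2}$ and $|Y_p|\le Ch^{1/4}n^{1/6}$. For $\beta\ge3$, Rosenthal's inequality yields
$$\mathbb E|G_n(\omega)-G_n(\omega')|^\beta\le C_\beta\big(1+n^{1-\beta/3}\big)h^{\beta/4}\le2C_\beta h^{\beta/4}.$$
Kolmogorov's criterion with $\beta>4d$ shows that $G$ has a continuous version and that $G_n\Rightarrow G$ in $C(\mathbb T^d)$.

For uniqueness we use [5, Lemma 2.6]: a continuous Gaussian process on a $\sigma$-compact metric space, whose increments between distinct points have nonzero variance, almost surely does not attain its supremum at two points. The process $G$ is even, so we apply this on $\Omega$ with $\omega$ and $-\omega$ identified. If $\omega'\ne\pm\omega$, Lemma 5(i) gives arbitrarily small $u$ with $W_u(\omega)=0\ne W_u(\omega')$. Hence $\log|W(\omega)|-\log|W(\omega')|$ is not almost surely constant, and the cited lemma applies.

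By the definition of $\nu_n$, we have $\mathbb P(|F_n(\theta_n)|^2\le Z_n/n)\le1/n$. By Cauchy–Schwarz, $\sup|F_n|^2\le(nk)^dZ_n$. So with probability tending to one, $\log|F_n(\theta_n)|\ge\sup\log|F_n|-C\log n$. Together with (5), this gives, for each fixed $\omega\in\Omega$,
$$\sqrt n\,\big(\lambda(\theta_n)-\max\lambda\big)+G_n(\theta_n)\ge G_n(\omega)-o_P(1). \tag{6}$$

Let $(G,\nu,\theta)$ be a subsequential limit in law of $(G_n,\nu_n,\theta_n)$. The conditional law of $\theta$ given $(G,\nu)$ is $\nu$. Since $\sup|G_n|$ is tight, (6) forces $\theta\in\Omega$. Dropping the nonpositive first term of (6) gives $G(\theta)\ge G(\omega)$ on a countable dense subset of $\Omega$, and hence on $\Omega$. So $\nu$ is supported on $\pm\omega_*$. Each $\nu_n$ is even, so $\nu=\nu_*$. ∎

In particular, $\mathbb P(\theta_n\in U)\to1$.

### 2.3 The width

We prove Theorem 1(b) by tilting each layer separately. Let
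$$\Phi(\eta_1,\dots,\eta_n)=\mathbb E\log Z_n(M_{\eta_1}w^1,\dots,M_{\eta_n}w^n).$$
This function is smooth. As in Lemma 3, its derivatives can be placed on the densities, because
$$\sum_p\int\log|W_p|^2d\omega\le\log Z_n\le\sum_p\log(|\Lambda||w^p|^2).$$

Let $\nu^{(p)}$ be the normalized spectrum of all layers other than $p$, including their tilts. As a function of $\eta_p$ alone,
$$\Phi=\text{const}+\mathbb E\,\psi_{\nu^{(p)}}(\eta_p). \tag{7}$$
Thus $\Phi$ is even in each $\eta_p$ separately. At the origin, all second derivatives that involve two different layers therefore vanish.

Tilting every layer by the same $\eta$ multiplies $o_n(t)$ by $e^{\eta\cdot t}$. Hence
$$\Phi(\eta,\dots,\eta)-\Phi(0)=\mathbb E\log\sum_t\mu_n(t)e^{2\eta\cdot t}. \tag{8}$$
We may differentiate the right side under the expectation, since $\mu_n$ is supported in a fixed finite set. Comparing Hessians at $0$ gives the exact formula
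$$\mathbb ES_n=\frac n4\,\mathbb E\,\nabla^2\psi_{\nu_{n-1}}(0). \tag{9}$$
Since $\psi_{\nu_*}=\psi_{\delta_{\omega_*}}$, Lemma 3 and Proposition 6 show that $\mathbb ES_n/n\to\bar B$.

For the second assertion, take $\eta=y/(2\sqrt n)$ in (8) and switch on the tilts one layer at a time. By (7) and Lemma 3, the $p$th step adds
$$\tfrac12\,\eta^\top\mathbb E\nabla^2\psi_{\nu^{(p)}}(0)\,\eta+O(|\eta|^3)=\frac{y^\top\bar By+o(1)}{2n}.$$
The error is uniform in $p$, because Proposition 6 applies to every sequence $p=p(n)$. Reflecting all the kernels shows that $\mathbb Em_n=0$. Summing over $p$ completes the proof of Theorem 1(b).

### 2.4 The center

**Reduction to one frequency.** Let $\Gamma_n=\sum_p\tau_p$. The Fourier transform of $t\,o_n(t)$ is $F_n\sum_pV_p/W_p$ almost everywhere. Parseval's identity gives
$$m_n=\int\Gamma_n\,d\nu_n,\qquad\operatorname{tr}S_n=\int\Big|\sum_p\frac{V_p}{W_p}-m_n\Big|^2d\nu_n\ge\int|\Gamma_n-m_n|^2d\nu_n .$$
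By (9),
$$\mathbb E|\Gamma_n(\theta_n)-m_n|^2\le Cn. \tag{10}$$
It therefore suffices to study $\Gamma_n(\theta_n)$. Its summands are dependent, since $\theta_n$ depends on every kernel.

**Independent signs.** Reflecting $w^p$ replaces $W_p$ by $\overline{W_p}$ and $V_p$ by $-\overline{V_p}$. This changes the sign of $\tau_p$, while preserving $\nu_n$ and the law of the kernels. Hence, for uniform signs $\varepsilon_p$ independent of each other and of everything else,
$$(\theta_n,\theta_n',\tau_1,\dots,\tau_n)\overset{\text{law}}=(\theta_n,\theta_n',\varepsilon_1\tau_1,\dots,\varepsilon_n\tau_n). \tag{11}$$

**Moderate delays.** Put $T_n=\sqrt{n/\log n}$. Let $P$ be the law of a kernel and $P_n$ the empirical law of the $n$ kernels. We use the following consequence of the relative Vapnik–Chervonenkis inequalities [6, Theorem 5.1]. For a class of sets of finite VC dimension, with probability tending to one, every set $E$ in the class satisfies
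$$|P_n(E)-P(E)|\le C\big(\sqrt{P(E)}\;T_n^{-1}+T_n^{-2}\big). \tag{12}$$
A class defined by a fixed Boolean combination of polynomial inequalities in the point and finitely many real parameters has finite VC dimension [7]. Using the sines and cosines of the frequencies as parameters, this covers all sets
$$\{w:|\xi\cdot\tau_w(\omega)|>T\}\quad\text{and}\quad\{w:|\tau_w(\omega)-\tau_w(\omega')|>T\}.$$

Fix a unit vector $\xi$. On the event (12), Lemma 5(ii) gives, simultaneously for all $\omega\in U$,
$$\frac1n\sum_p\min(|\xi\cdot\tau_p(\omega)|,T_n)^2=\int_0^{T_n}2T\,P_n(|\xi\cdot\tau(\omega)|>T)\,dT=2\,\xi^\top\Sigma(\omega)\xi\,\log T_n+O(1). \tag{13}$$
Indeed, the error is at most $1+C\int_1^{T_n}T\big(T^{-3}+(TT_n)^{-1}+T_n^{-2}\big)dT$.

**Large delays.** These arise near zeros of a layer's response, where the spectrum has little weight. The conditional measure $\nu_n(\cdot\mid U)$ is $\nu^{(p)}(\cdot\mid U)$ reweighted by $r_p^2$. This weight is at most $s^2$ on $\{r_p\le s\}$ and exceeds $s^2$ elsewhere, so reweighting cannot increase the probability of that set. Thus
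$$\nu_n(U\cap\{r_p\le s\})\le\nu^{(p)}(r_p\le s\mid U).$$
The kernel $w^p$ is independent of $\nu^{(p)}$, so by (2) the right side has expectation at most $Cs^2$. Put $X_p=\xi\cdot\tau_p(\theta_n)$. Since $|\tau_p|\le C/r_p$,
$$\mathbb P(\theta_n\in U,\ |X_p|>T)\le CT^{-2}. \tag{14}$$

Let $T_n'=\sqrt{n\log\log n}$. By (14) and a union bound, $\max_p|X_p|\le T_n'$ with probability tending to one. Integrating (14) also gives
$$\mathbb E\sum_pX_p^2\,\mathbf 1\{\theta_n\in U,\ T_n<|X_p|\le T_n'\}\le Cn\big(1+\log(T_n'/T_n)\big)=O(n\log\log n).$$
Combining these bounds with (13), we obtain on the event $\theta_n\in U$
$$\frac{\sum_pX_p^2}{n\log n}=\xi^\top\Sigma(\theta_n)\xi+o_P(1),\qquad\frac{\max_p|X_p|}{\sqrt{n\log n}}=o_P(1).$$

**The limit.** We use (11), the expansion $\log\cos x=-x^2/2+O(x^4)$, Proposition 6 and bounded convergence. For every $s\in\mathbb R$,
$$\mathbb E\exp\Big(\frac{is\,\xi\cdot\Gamma_n(\theta_n)}{\sqrt{n\log n}}\Big)=\mathbb E\prod_p\cos\Big(\frac{sX_p}{\sqrt{n\log n}}\Big)\longrightarrow\mathbb E\exp\Big(-\frac{s^2}2\xi^\top\Sigma(\omega_*)\xi\Big).$$
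The limit is the characteristic function of $X$ at $s\xi$. With (10), this proves Theorem 1(a).

### 2.5 Bandwidth and size

It remains to bound $D_n=D(\theta_n,\theta_n')$. By (11) and (10),
$$\mathbb E\sum_p|\tau_p(\theta_n)-\tau_p(\theta_n')|^2=\mathbb E|\Gamma_n(\theta_n)-\Gamma_n(\theta_n')|^2\le Cn .$$
Suppose that (12) holds and $\theta_n\in U$. For a small constant $c_1$ and $C/D_n\le T\le c_1T_n$, Lemma 5(iii) shows that at least $cnT^{-2}$ of the differences $|\tau_p(\theta_n)-\tau_p(\theta'_n)|$ exceed $T$. Integrating against $2T\,dT$ gives
$$\sum_p|\tau_p(\theta_n)-\tau_p(\theta_n')|^2\ge cn\log^+(cD_nT_n).$$
By Markov's inequality, $D_nT_n$ is tight. This completes the proof of Theorem 1. ∎

*Proof of Corollary 2.* Theorem 1(b) and Chebyshev's inequality give $R_n=|m_n|+O_P(\sqrt n)$. They also show that a pixel drawn from $\mu_n$ equals $m_n+O_P(\sqrt n)$. Parts (a) and (b) follow from Theorem 1(a), since $X\ne0$ almost surely.

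For (c), fix $\epsilon>0$. By Theorem 1(c), there is a $K$ such that, for large $n$, the set $E=\{\omega:D(\theta_n,\omega)\le K/T_n\}$ has $\nu_n(E)\ge1-\epsilon$ with probability at least $1-\epsilon$. On this event write $o_n=o'+o''$, where $o'$ has Fourier transform $F_n\mathbf 1_E$. Then $\sum_t|o''(t)|^2\le\epsilon Z_n$, and Cauchy–Schwarz gives $|o'(t)|^2\le C(K/T_n)^dZ_n$. Any $N_n$ pixels thus have mass at most $2\epsilon+CN_n(K/T_n)^d=2\epsilon+o(1)$. ∎

**Remarks.** (1) The theoretical receptive field has radius of order $n$. Measured from the output pixel, the relative radius of an individual ERF is therefore of order $\sqrt{(\log n)/n}$, compared with $1/\sqrt n$ for the variance profile. (2) Theorem 1(b) says that the *expected* cumulant generating function of the recentered field converges to that of a Gaussian. It does not assert that each recentered field has a Gaussian shape.

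## 3 Explicit Constants for Gaussian Weights

Let the weights be i.i.d. centered Gaussians. Their scale does not affect $\mu_n$, so we take variance $k^{-d}$. Put
$$\sigma^2=\frac{k^2-1}{12},\qquad\rho(\omega)=\mathbb EW(\omega)^2=\prod_{j=1}^d\frac{\sin k\omega_j}{k\sin\omega_j},\qquad b=\tfrac12\nabla\rho .$$
The variance profile of [1] has covariance $n\sigma^2I$.

**The selected frequencies.** The real and imaginary parts of $W(\omega)$ are independent, with variances $(1\pm\rho)/2$. For $\alpha,\beta\ge0$, the average of $\log|\alpha\cos\phi+i\beta\sin\phi|$ over $\phi$ is $\log\frac{\alpha+\beta}2$. Polar coordinates therefore give
$$\lambda=\text{const}+\tfrac12\log\big(1+\sqrt{1-\rho^2}\big).$$
Hence $\Omega=\{\rho=0\}$, and $\nabla^2\lambda=-bb^\top$ on $\Omega$.

**Center and width.** On $\Omega$, the variable $W$ is a standard circular Gaussian, so $f_\omega(0)=1/\pi$. We also have $\mathbb E[V\overline W]=0$, $\mathbb E[VW]=-ib$ and $\mathbb E|\xi\cdot V|^2=\sigma^2|\xi|^2$. Gaussian conditioning and (4) give
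$$\Sigma=\tfrac12\big(\sigma^2I-bb^\top\big),\qquad B=\sigma^2I-\tfrac12bb^\top .$$

For $d=1$ and $k=3$, we have $\Omega=\{\pm\pi/3,\pm2\pi/3\}$ and $b^2=1/3$ at all four points. Thus
$$\frac{m_n}{\sqrt{n\log n}}\Rightarrow\mathcal N\big(0,\tfrac16\big),\qquad\mathbb ES_n\sim\frac n2 .$$

For $3\times3$ kernels, $\Omega$ is the grid of lines on which one coordinate takes one of these four values. When it is the first coordinate, put $h=(1+2\cos2\omega_2)/3$. Then
$$\Sigma=\operatorname{diag}\Big(\frac13-\frac{h^2}6,\ \frac13\Big),\qquad B=\operatorname{diag}\Big(\frac23-\frac{h^2}6,\ \frac23\Big).$$
The other case follows by exchanging the coordinates.

**Why the variance misses the drift.** Here $\mathbb EZ_n=1$. On the other hand, (5), its sharpness at fixed frequencies, and the bounds $Z_n\le\sup|F_n|^2\le(nk)^dZ_n$ give
$$\frac1n\log Z_n\to2\max\lambda=-\gamma$$
in probability, where $\gamma$ is Euler's constant. So the networks with $Z_n\le e^{-\gamma n/2}$ have probability tending to one, yet together they supply at most a fraction $e^{-\gamma n/2}$ of the total gradient variance.

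## 4 Removing the Drift

**Changing the initialization.** Luo et al. proposed giving the outer weights of a kernel larger variances. Independent centered Gaussian weights with any positive, reflection-symmetric variance profile satisfy (A), so this change leaves the order $\sqrt{n\log n}$ intact. The same holds for a fixed symmetric kernel plus i.i.d. Gaussian noise of any fixed positive variance. Examples are the all-ones kernel and the identity kernel of a linear residual layer. For weak noise the constant $\Sigma$ may be very small.

**Tying reflected layers.** Dependence between layers can remove the drift.

**Proposition 7.** *Assume (A), and let $\mu_n^{\rm mir}$ be the normalized squared gradient of the $2n$-layer network with kernels $w^1,\dots,w^n,\check w^n,\dots,\check w^1$. Then $\mu_n^{\rm mir}$ is symmetric about $0$, and $\mathbb E\sum_t|t|^2\mu_n^{\rm mir}(t)\le Cn$.*

*Proof.* The frequency response is $|F_n|^2$, which is real and even. This gives the symmetry.

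Compare with the network that uses each $w^p$ twice without reflection. It has response $F_n^2$; call its center $\tilde m$ and its covariance $\tilde S$. The proofs of Lemma 3 and of (9) apply with $|W|^4$ and $|F_n|^4$ in place of $|W|^2$ and $|F_n|^2$. Hence $\mathbb E\operatorname{tr}\tilde S\le Cn$. The two responses have the same modulus, and
$$\big|\nabla|F_n|^2\big|\le\big|(\nabla-i\tilde m)F_n^2\big|$$
pointwise. Parseval's identity gives $\sum_t|t|^2\mu_n^{\rm mir}(t)\le\operatorname{tr}\tilde S$. ∎

## 5 Discussion

**Connection to previous work on CNNs.** The gradient definition of the ERF, the linear single-channel model and the use of the Fourier transform come from [1]. Later analyses of spatial propagation include the mean-field theory of Xiao et al. [8], the study of infinite-width kernels by Geifman et al. [9], and the diffusion argument for homogeneous filters of Tomasini et al. [10]. These work with infinitely many channels or with a fixed filter. The drift in Theorem 1 is a fluctuation from one draw to another at a fixed channel count.

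**Connection to convolution powers.** For one repeated signed or complex kernel, local limit theorems were proved by Diaconis and Saloff-Coste [2] and by Randles and Saloff-Coste [3]. Alves, Randles and Valdovinos [4] give expansions of any order under hypotheses on the maxima of the Fourier transform. The principle that those maxima govern the limit is central to that literature. With independent kernels the maximum is random and the layers have zeros close to it, so there is no fixed Taylor expansion to use.

**Connection to random polynomials and signal analysis.** Tucci and Whiting [11] related the maximum modulus of a polynomial with independent roots on the unit circle to the maximum of a Gaussian process. Proposition 6 is in the same spirit, and its last step is the standard argmax argument [5].

The normalization $\sqrt{n\log n}$ appears in the work of Kabluchko and Seidel [12] and of O'Rourke and Williams [13], who study the logarithmic derivative of a polynomial with independent roots at a prescribed point. The same inverse-square tail produces our logarithm. In our problem the point is selected by all the factors together, and (9), (11) and (14) handle this dependence.

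The relation between mean position and group delay is classical [14], as is the fact that reflecting a factor preserves a filter's magnitude response. The Laplacian computation behind (4) is a form of the Kac–Rice formula.

## 6 Conclusion

For linear single-channel networks with independent kernels satisfying (A), we have determined the limiting law of the location of an individual ERF and its asymptotic mean-square width. The width is of order $\sqrt n$, while the distance from the output pixel is of order $\sqrt{n\log n}$. These results are asymptotic, and we have not assessed their accuracy at practical depths. The proofs do not cover nonsmooth weight densities, several interacting channels, nonlinear activations or trained weights. Those cases, and the limiting shape of an individual field around its center, remain for further study.
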